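# The complexity of constructing and detecting service provider alliances

Claude

*Autonomous unpublished manuscript*

## Abstract

A user enacts a choreography by buying a cheapest path in a graph of services, and the providers of these services may collude. Cohen, Cordeiro and Echabbi modeled this market as a cooperative game. They proposed to detect an alliance by constructing a point of the bargaining set and comparing it with the observed margins. We determine the complexity of construction and of detection.

Finding *any* point of the bargaining set is $\mathrm{FP}^{\mathrm{NP}}$-complete. This holds even if every path has two services, every provider owns two services, all costs are zero and the point is unique.

Deciding whether given payoffs lie in the bargaining set is $\Pi_2^p$-complete. It becomes $\Sigma_3^p$-complete when the payoffs are only known to lie in intervals. These two results use paths of unbounded length, but they hold with one service per provider and polynomially bounded integer data.

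## 1 Introduction

Large distributed applications are assembled from services sold by independent vendors. In a *choreography*, several roles must be filled, and the user buys a compatible service for each of them. Competition keeps the total price low only as long as the vendors do compete. A group that can serve the user and can block the alternatives may raise the price and share the gain.

Such an alliance needs a division of the gain that its members will accept. Cohen, Cordeiro and Echabbi [7] studied this question through the *choreography enactment pricing game*. Its core can be empty, so they took the bargaining set as their notion of stability. Their aim was to construct a stable division in polynomial time and use it to recognize alliances from prices.

There is a reason to hope for such an algorithm. The bargaining set is never empty, it contains the kernel and the nucleolus, and it is often much larger. An algorithm may return whichever point is easiest to find, so hardness of the nucleolus is no obstacle.

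In this work we show that neither step is possible in polynomial time on general markets unless P = NP, and we classify both exactly.

- **Construction (Theorem 1).** Finding an arbitrary stable division is $\mathrm{FP}^{\mathrm{NP}}$-complete, already with two roles, two services per provider and zero costs. On these markets, with provider set $N$, the stable division is unique. It is NP-hard to approximate its smallest payoff within $|N|^{1-\varepsilon}$, or to achieve stability up to an additive error $|N|^{-4}$.
- **Detection (Theorem 2).** Recognizing a stable division is $\Pi_2^p$-complete, and it is $\Sigma_3^p$-complete with interval observations. This holds with one service per provider and small integers, when the length of paths is unrestricted. On the same markets, core membership can be tested in polynomial time.

We know of no earlier hardness theorem for finding an arbitrary point of the bargaining set. The closed formula proposed in [7] does not conflict with these results, because it is not always stable (Section 4).

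## 2 Problem statement

A *market* consists of a directed acyclic graph of services, a set $N$ of providers and a budget $p\ge 0$. Each service $w$ has an owner in $N$ and a cost $c_w\ge0$. All data are rational.

A start vertex $s$ precedes the services of in-degree zero, and an end vertex $t$ follows those of out-degree zero. A *path* is an $s$–$t$ path, identified with its set of services. We exclude monopolies by assuming that every path has at least two distinct owners.

Section 4 associates a game with the market, and Section 3 defines its stable imputations. We study three problems.

- **Construction.** Given a market, output a stable imputation.
- **Detection.** Given a market and a vector $x$ of observed profits, decide whether $x$ is a stable imputation.
- **Interval detection.** Given a market and a closed bounded interval for each provider, decide whether some stable imputation lies in all the intervals.

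The first two are the tasks of [7]. The third is the task of an auditor who sees the transfers between providers only in part.

## 3 Cooperative game theory

### 3.1 Games and imputations

A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$. All our games have $v(\{i\})=0$ and $v(N)\ge0$, so an *imputation* is a vector $x\ge0$ with $x(N)=v(N)$. The *excess* of a coalition $S$ is $e(S,x)=v(S)-x(S)$.

### 3.2 Stable revenue sharing

**The core** consists of the imputations at which no excess is positive.

**The bargaining set** [2, 9] disregards complaints that can be answered. We describe an offer by the raises that it promises.

**Definition 1.** Let $x$ be an imputation. An *objection* of $i$ against $j$ is a pair $(S,u)$ with $i\in S$ and $j\notin S$, where $u\in\mathbb R_{\geq 0}^N$ vanishes outside $S$, $u_i>0$, and $x(S)+u(S)\le v(S)$. A *counter-objection* is a coalition $T$ with $j\in T$, $i\notin T$ and
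$$x(T)+u(T)\le v(T).\tag{1}$$
An objection with no counter-objection is *justified*. The imputation is *stable* if no objection is justified, and the bargaining set is the set of stable imputations.

For $\delta\ge0$, we call $x$ *$\delta$-stable* if every objection can be countered when $\delta$ is added to the right side of (1).

We use two published facts. The nucleolus exists and lies in the kernel, which lies in the bargaining set [8, 20]. If $v$ can be evaluated in polynomial time, then the nucleolus can be computed in $\mathrm{FP}^{\mathrm{NP}}$, that is, in polynomial time with an NP oracle [15].

## 4 The choreography enactment pricing game

Let $c^X$ be the least cost of a path owned entirely by the coalition $X$, or $\infty$ if there is none. Put $c^{-X}=c^{N\setminus X}$. A coalition can charge neither more than the budget nor more than the cost of the best outside path. The game of [7] is therefore
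$$v(X)=\max\{0,\ \min(p,c^{-X})-c^X\}.$$
Each value takes two shortest path computations.

**Example.** Take two disjoint paths $(a_1,a_2)$ and $(b_1,b_2,b_3)$, with five owners, zero costs and $p=50$. The formula of [7, Theorem 1] pays 10 to each provider.

The coalition $\{a_1,a_2,b_1\}$ has value 50 and excess 20. Through it, $a_1$ can object against $b_2$, offering a raise of 15 to $b_1$ and keeping 5. The only coalition of positive value without $a_1$ is $\{a_2,b_1,b_2,b_3\}$. Its excess is 10, so it cannot match the offer, and the objection is justified. The argument in [7] considers only objections through $N\setminus\{j\}$, and so misses this one.

We first establish upper bounds for the three problems. The bound for detection is also a case of a general result in [14].

**Lemma 1.** *On all markets, construction is in $\mathrm{FP}^{\mathrm{NP}}$, detection is in $\Pi_2^p$, and interval detection is in $\Sigma_3^p$.*

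*Proof.* For construction, compute the nucleolus.

Fix $i,j,S$ with $i\in S$ and $j\notin S$. There is a justified objection of $i$ against $j$ through $S$ exactly when the following system in $u\in\mathbb R^S$ is solvable:
$$u\ge0,\qquad u(S)<e(S,x),\qquad u(S\cap T)>e(T,x)\quad(j\in T,\ i\notin T).\tag{2}$$
Indeed, $u_i$ occurs in none of the last constraints, so it can be reset to zero or increased to absorb the slack.

Each row of (2) has polynomial size. Hence a solvable system has a solution of polynomial size [21, Chapter 10]. Guessing $(i,j,S,u)$ and checking all $T$ places instability in $\Sigma_2^p$.

For interval detection it remains to show that a box containing a stable imputation $x$ contains one of polynomial size. By Motzkin's transposition theorem, (2) is unsolvable exactly when some nonzero vector of the cone
$$\lambda_0\ge0,\qquad \lambda_T\ge0,\qquad \sum_{T\ni w}\lambda_T\le\lambda_0\quad(w\in S)$$
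satisfies
$$\sum_T\lambda_T\,e(T,x)\ge\lambda_0\,e(S,x).\tag{3}$$
This cone is pointed and does not depend on $x$. We may take the vector on an extreme ray, so that it has at most $|N|+1$ nonzero entries, all integers bounded by $|N|!$.

Choose such a vector for every $(i,j,S)$. The inequalities (3), the box and the imputation constraints define a nonempty polytope of stable imputations. Its defining rows have polynomial size, and hence so do its vertices. ∎

## 5 Constructing stable alliances

We build markets in which every objector can bribe a provider that the counter-objection needs. This makes stability restrictive enough to determine all the payoffs.

### 5.1 Markets with two roles

Let $\Gamma$ be a graph on $N$ in which every vertex lies in a triangle. Provider $i$ owns a first-role service $i'$ and a second-role service $i''$. Each edge $ij$ gives the arcs $i'\to j''$ and $j'\to i''$. All costs are zero and $p=1$. We call this the *two-role market* of $\Gamma$.

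A coalition has value 1 if it contains an edge and its complement does not. Otherwise it has value 0. Every vertex cover contains two vertices of a triangle, and so contains an edge. Thus
$$v(X)=1\iff N\setminus X\text{ is independent in }\Gamma,$$
and in this case $e(X,x)=x(N\setminus X)$.

Given an imputation $x$, let $\mu(i,j)$ be the largest weight $x(I)$ of an independent set $I$ that contains $i$ but not $j$.

**Lemma 2.** *If $x$ is $\delta$-stable in a two-role market and $x_j>\delta$, then $\mu(j,i)\le\mu(i,j)+\delta$ for every $i\ne j$.*

*Proof.* Suppose not. Let $I$ attain $\mu(j,i)$, and put $S=N\setminus I$, so that $e(S,x)=x(I)$. Provider $i$ has two adjacent neighbors, and at least one of them, say $k$, lies in $S$. Choose $u_k$ with
$$\mu(i,j)+\delta<u_k<x(I),$$
and give the rest of the excess to $i$. This is an objection against $j$.

Let $T$ contain $j$ but not $i$. If $v(T)=0$, then $e(T,x)+\delta\le\delta-x_j<0$. If $v(T)=1$, then $T$ covers the edge $ik$, so $k\in T$ and
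$$u(T)\ge u_k>\mu(i,j)+\delta\ge e(T,x)+\delta.$$
In neither case does $T$ counter the objection, a contradiction. ∎

Now let $H$ be any graph on a set $W$ of $n\ge3$ vertices. Form $\Gamma_H$ by adding, for each $w\in W$, a *partner* $\bar w$. It is adjacent to all other partners and to all of $W\setminus\{w\}$.

Every vertex of $\Gamma_H$ lies in a triangle. Its independent sets are those of $H$ and the subsets of the pairs $\{w,\bar w\}$. Write $\alpha(H)$ for the independence number of $H$, and put
$$\alpha_w(x)=\max\{x(I): I\text{ is independent in }H,\ w\in I\}.$$

**Lemma 3.** *Let $0\le\delta<1/n^2$, and let $x$ be $\delta$-stable in the market of $\Gamma_H$. Then, for every $w\in W$,*
$$\left|x_w+x_{\bar w}-\tfrac1n\right|\le\delta,\qquad \left|x_w+\alpha_w(x)-\tfrac1n\right|\le3\delta.$$

*Proof.* Put $\beta_w=x_w+x_{\bar w}$. These numbers have average $1/n$. Let $I$ be a heaviest independent set of $\Gamma_H$, and let $\beta$ be its weight. Then $\beta\ge\beta_w$ for all $w$. Since $|I|\le n$, some $j\in I$ has $x_j\ge1/n^2>\delta$.

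If $\bar w\in I$, then $\beta_w=\beta$. Otherwise Lemma 2 gives
$$\beta=\mu(j,\bar w)\le\mu(\bar w,j)+\delta\le\beta_w+\delta.$$
Thus all the $\beta_w$, and their average, lie in $[\beta-\delta,\beta]$. This proves the first inequality.

Next, $\mu(\bar w,w)=x_{\bar w}$ and $\mu(w,\bar w)=\alpha_w(x)$. We have $x_{\bar w}\le\alpha_w(x)+\delta$, by Lemma 2 if $x_{\bar w}>\delta$ and trivially otherwise.

In the other direction, if $x_w>\delta$, then Lemma 2 gives $\alpha_w(x)\le x_{\bar w}+\delta$. If $x_w\le\delta$, then $\alpha_w(x)\le\beta\le\beta_w+\delta\le x_{\bar w}+2\delta$. So $|\alpha_w(x)-x_{\bar w}|\le2\delta$, and the second inequality follows from the first. ∎

After scaling by $n$, exact stability leads to the equations
$$f_w+\alpha_w(f)=1\qquad(w\in W).\tag{4}$$

**Lemma 4.** *System (4) has exactly one nonnegative solution $f$. The market of $\Gamma_H$ has exactly one stable imputation, given by $x_w=f_w/n$ and $x_{\bar w}=(1-f_w)/n$.*

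*Proof.* A stable imputation exists. By Lemma 3 with $\delta=0$, each stable imputation has the stated form for some nonnegative solution $f$. It remains to prove that the solution is unique.

Suppose that $f\ne f'$ are two solutions. Among the vertices where they differ, choose $w$ to minimize $\min(f_w,f'_w)$, and assume $f_w<f'_w$. Let $I\ni w$ attain $\alpha_w(f)$. Every $y\in I$ satisfies
$$f_y=1-\alpha_y(f)\le1-f(I)=f_w.$$
The choice of $w$ therefore rules out $f'_y<f_y$. Hence $f'(I)\ge f(I)$, and $f'_w+\alpha_w(f')>f_w+f(I)=1$, a contradiction. ∎

**Lemma 5.** *Suppose that $f\ge0$ satisfies each equation of (4) up to an error $\eta$, and let $f_{\min}=\min_wf_w$. Then*
$$\left|f_{\min}-\frac1{\alpha(H)+1}\right|\le2\eta.$$

*Proof.* Write $\alpha=\alpha(H)$. The equation of a vertex in a largest independent set gives $(\alpha+1)f_{\min}\le1+\eta$.

Conversely, take $w$ with $f_w=f_{\min}$, and let $I$ attain $\alpha_w(f)$. Then $f(I)\ge1-\eta-f_{\min}$. Every $y\in I$ therefore has $f_y\le1+\eta-f(I)\le f_{\min}+2\eta$. It follows that $1-\eta\le f_{\min}+\alpha(f_{\min}+2\eta)$, which gives the lower bound. ∎

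### 5.2 Encoding an optimization problem

Lemma 5 recovers the independence number, which has only logarithmically many bits. For $\mathrm{FP}^{\mathrm{NP}}$-hardness we must recover a whole assignment. The market has no numerical data, so we use (4) itself to generate exponentially small differences.

**Lemma 6.** *From a CNF formula one can build, in polynomial time, a graph $H$ and a vertex $q$ with the following property. Given $f_q$ in the nonnegative solution of (4), one can decide satisfiability in polynomial time, and find the lexicographically largest satisfying assignment if there is one.*

*Proof.* Let the formula have $r\ge1$ variables and $m\ge1$ nonempty clauses. Put $K=2r+4(r+m)$.

*Weights.* For $b\in\{0,1\}$ define
$$\gamma_0^b=\frac1{K+b},\qquad \gamma_h^b=\frac{1-\gamma_{h-1}^b}{K-2h}\quad(1\le h\le r).$$
These rationals have polynomial size, and $0<\gamma_h^b\le1/(K-2h)$. In particular $\gamma_{h-1}^b\le1/(K-2h+1)$, which is equivalent to $\gamma_{h-1}^b\le\gamma_h^b$. Hence
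$$\frac1{K+1}\le\gamma_0^b\le\dots\le\gamma_r^b\le\frac1{4(r+m)}\le\frac18.\tag{5}$$
The differences $d_h=|\gamma_h^0-\gamma_h^1|$ satisfy $d_0=1/(K(K+1))$ and $d_h=d_{h-1}/(K-2h)$. Therefore
$$\sum_{h'>h}d_{h'}<d_h\qquad(0\le h\le r).\tag{6}$$

*Vertices.* Take disjoint sets $Y_0^b$ of size $K+b-1$ and $Y_h^b$ of size $K-2h-1$, for $1\le h\le r$. In $Y_h^b$, mark a *link* if $h<r$, and mark a different vertex as a *port* if $h\ge1$.

The *blocks* are the sets $Y_0^b$ and, for $h\ge1$, the sets consisting of $Y_h^b$ and the link of $Y_{h-1}^b$. For each occurrence of a literal in a clause, add a further block of $K-1$ new vertices, one of which is a port labeled by that literal. Finally add the vertex $q$.

The ports of $Y_h^0$ and $Y_h^1$ form the *group* of variable $h$. Label the one with the larger $\gamma_h^b$ by the positive literal of that variable, and the other by its negation. The ports belonging to one clause also form a group.

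*Edges.* Two vertices are **non-adjacent** exactly in the following cases:

- they lie in a common block;
- one is $q$ and the other is a port;
- they are ports in different groups, and their labels are not complementary.

Every independent set lies in a block, or lies in the set formed by $q$ and the ports, or consists of one link and two ports. To see this, suppose that it contains a vertex $y$ that is neither $q$ nor a port. All its members share a block with $y$. If they do not lie in one block, then $y$ is a link and the set has further members in both blocks of $y$. These members must all be ports, and a block has at most one port.

*The solution.* Set $f=\gamma_h^b$ on $Y_h^b$ and $f=1/K$ on the clause blocks. Let $U$ be the largest weight of an independent set of ports. There are $r+m$ groups, so $U\le1/4$ by (5). Set $f_q=(1-U)/2\ge3/8$.

To verify (4), we check that $f_w+f(I)\le1$ for every independent set $I\ni w$, with equality for some $I$.

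- If $w\in Y_h^b$ and $I$ is the block containing $Y_h^b$, equality holds by the definition of $\gamma_h^b$. The link inherited from $Y_{h-1}^b$ is no heavier than $w$, so the inequality holds for it too.
- In a clause block, equality holds at every vertex.
- A set made of $q$ and ports weighs at most $f_q+U=1-f_q$, and this is attained by a set containing $q$. Every port is lighter than $q$.
- For a link with two ports, the left side is at most $4/8$.

So $f$ is the solution, and $f_q$ determines $U$.

*Decoding.* Put $U_0=m/K+\sum_{h=1}^r\min_b\gamma_h^b$. An independent set of ports that meets every group is precisely a satisfying assignment together with one true literal from each clause. Its weight is
$$U_0+\sum_{h\text{ true}}d_h.$$
By (5) and (6), a set that misses a group weighs at most $U_0+\sum_{h\ge1}d_h-1/(K+1)<U_0$.

Thus the formula is satisfiable exactly when $U\ge U_0$. In that case (6) shows that the maximum is attained by the lexicographically largest satisfying assignment, which can be read greedily from $U-U_0$. ∎

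**Theorem 1.** *Construction is $\mathrm{FP}^{\mathrm{NP}}$-complete. It remains so on two-role markets, which have two services per provider, zero costs and $p=1$, even when the stable imputation is unique. On these markets it is also NP-hard*

1. *to approximate the smallest stable payoff within a factor $|N|^{1-\varepsilon}$, for any fixed $\varepsilon>0$;*
2. *to find an $|N|^{-4}$-stable imputation.*

*Proof.* Finding the lexicographically largest satisfying assignment is $\mathrm{FP}^{\mathrm{NP}}$-complete under metric reductions [17]. We may assume that the formula is in CNF, by adding auxiliary variables and ordering them last. Lemmas 4 and 6 give a metric reduction to construction, and Lemma 1 gives the upper bound.

For the remaining claims, use $\Gamma_H$ with an arbitrary graph $H$, so that $|N|=2n$. At the stable imputation, $x_{\bar w}=\alpha_w(x)\ge x_w$. By Lemma 5, the smallest payoff is therefore
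$$\frac1{n(\alpha(H)+1)}.\tag{7}$$
Approximating $\alpha(H)$ within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [23]. This proves claim 1.

If $x$ is $\delta$-stable with $\delta=1/(16n^4)$, then Lemmas 3 and 5 place $\min_{w\in W}x_w$ within $6\delta$ of (7). Distinct values of (7) differ by at least $1/(n^2(n+1))>12\delta$. So $x$ determines $\alpha(H)$, which proves claim 2. ∎

The lower bounds apply to every rule that selects a point of the bargaining set. In these markets, the bargaining set, the kernel and the nucleolus coincide. Uniqueness does not make detection easy either.

**Corollary 1.** *Detection is coNP-hard on two-role markets with a unique stable imputation.*

*Proof.* Take a graph $H_0$ and an integer $k\ge3$. For each vertex $w$, add $k-1$ new vertices that are non-adjacent only to each other and to $w$. Call the result $H$. Every vertex lies in an independent set of size $k$, and $\alpha(H)=\max(k,\alpha(H_0))$. Hence the constant vector $1/(k+1)$ solves (4) exactly when $\alpha(H_0)\le k$. Now apply Lemma 4. ∎

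## 6 Detecting stable alliances

From now on each provider owns one service, and we identify the two.

To offer a raise to a provider, an objector must first pay that provider's current share. We arrange that only a few providers can be approached. A counter-objection will then need a minimum-weight vertex cover that avoids them. We must also ensure that no other objection in the market is justified.

Fix a quantified Boolean formula
$$\Phi:\qquad\exists\xi\in\{0,1\}^\ell\ \ \forall\zeta\in\{0,1\}^k\ \ \exists\omega\ \ \varphi(\xi,\zeta,\omega),\qquad k\ge1.$$
Deciding $\Phi$ is $\Sigma_3^p$-complete, and it is $\Pi_2^p$-complete when $\ell=0$ [22]. Call $\xi$ *good* if $\forall\zeta\,\exists\omega\ \varphi(\xi,\zeta,\omega)$.

### 6.1 A covering problem

We identify a graph with its vertex set when writing weights, and *cover* means vertex cover.

**Lemma 7.** *From $\Phi$ one can build in polynomial time a graph $F$ without isolated vertices, a partition of $F$ into independent sets $A,M,B$, positive integer weights $\pi$, and an integer $\tau$. The numbers are polynomially bounded, and the following hold.*

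*(a) Every vertex has weight 1, and is then called **light**, or has weight at least $k+1$. Moreover $\tau\ge k+\ell+2$ and $\tau\le\pi(F)\le2\tau$.*

*(b) Every cover has weight at least $\tau$. A cover of weight $\tau$ is called **tight**.*

*(c) There are $\ell$ disjoint **marked pairs** of non-light vertices. A tight cover contains exactly one vertex of each pair, and these choices define its **type** $\xi\in\{0,1\}^\ell$.*

*(d) A vector $\xi$ is good if and only if every set of at most $k$ light vertices is disjoint from some tight cover of type $\xi$.*

*Proof.* Introduce *selector* variables $\lambda_{h,0},\lambda_{h,1}$ for $1\le h\le k$, and put
$$\psi=\bigvee_h(\lambda_{h,0}\wedge\lambda_{h,1})\ \vee\ \Big(\varphi\wedge\bigwedge_h\big((\neg\zeta_h\wedge\lambda_{h,0})\vee(\zeta_h\wedge\lambda_{h,1})\big)\Big).$$
Fix $\xi$, and force at most $k$ selectors to be false. If both selectors of some index remain free, the first disjunction can be satisfied. Otherwise exactly one selector of each index is forced. Satisfying $\psi$ then amounts to satisfying $\varphi$ at one prescribed $\zeta$, and every $\zeta$ arises in this way. So $\xi$ is good exactly when $\psi$ stays satisfiable under all such restrictions.

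Convert $\psi$ to 3-CNF with auxiliary variables, and apply the usual reduction to vertex cover [12], weighted as follows with $L=k+2$.

- A variable that is not a selector gives an edge between its two literal vertices, each of weight $L$.
- A selector gives a negative literal vertex of weight $L$. It is adjacent to a positive literal vertex of weight $L-1$ and to a light vertex of weight 1.
- A clause gives a triangle of vertices of weight $L$, each joined to the vertex of its literal.

Call this graph $F_0$, and put $\tau_0=L(\#\text{variables}+2\cdot\#\text{clauses})$. A cover spends at least $L$ on each variable and $2L$ on each clause. The covers of weight $\tau_0$ encode exactly the satisfying assignments. Such a cover contains a light vertex exactly when the corresponding selector is true. Mark the literal pairs of $\xi_1,\dots,\xi_\ell$.

Now replace each edge $e=yy'$ by a path $y,a_e,b_e,y'$, whose two new vertices have weight $\tau_0+1$. This is $F$. Let $M$ be the set of old vertices, let $A$ consist of the $a_e$ and $B$ of the $b_e$, and put
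$$\tau=\tau_0+(\tau_0+1)|E(F_0)|.$$
A cover of weight at most $\tau$ contains exactly one of $a_e,b_e$ for each $e$, and hence restricts to a cover of $F_0$. Conversely, every cover of $F_0$ extends to $F$ with one new vertex per edge. This proves (b), (c) and (d).

For (a), there are at least $\ell+3k$ variables. The total weight of each gadget is between one and two times its contribution to $\tau$. ∎

### 6.2 The market

Define
$$\sigma=\frac1{100k},\qquad\theta=\tau+\sigma,\qquad Z=\pi(F)+\ell+2(\tau+1),$$
$$\Delta=Z-\theta,\qquad p=20\theta+k+\tfrac12,\qquad m=\lceil4p/\sigma\rceil+2.$$
Lemma 7(a) gives $3\tau+2\le Z\le5\tau$, and consequently
$$p\ge4Z,\qquad\Delta\ge\theta+k+2.\tag{8}$$

The market has budget $p$ and two parallel branches.

The **grid** has layers $R_1,\dots,R_m$, each with $m$ *ordinary* services. The layer $R_1$ has two further services, $i^*$ and $j^*$. All arcs from each layer to the next are present.

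The **rival branch** begins with a *chain* $z_1\to\dots\to z_{20}$. It also contains the vertices of $F$ and two *gates* $g,g'$. There are arcs from $z_{20}$ to $g$ and to all of $A$, from $g$ to all of $M$, and from all of $M$ to $g'$. The edges of $F$ are oriented $A\to M$, $A\to B$ and $M\to B$.

The costs and the observed payoffs are as follows.

| Service | Cost | Observed payoff |
|---|---|---|
| $i^*$ | $0$ | $0$ |
| $j^*$ | $\Delta$ | $p-Z$ |
| ordinary services of $R_1$, and $z_1$ | $\Delta$ | $0$ |
| other grid and chain services | $0$ | $0$ |
| each gate | $(p-\Delta)/2$ | $\tau+1$ |
| unmarked $w\in F$ | $0$ | $\pi(w)$ |
| marked $w\in F$ | $0$ | in $[\pi(w),\pi(w)+1]$ |

Call an imputation *admissible* if it agrees with the last column. The *bonus* of a marked vertex $w$ is $x_w-\pi(w)$. Since $v(N)=p$, the condition $x(N)=v(N)$ says that the bonuses sum to $\ell$. We will repeatedly use
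$$p-\Delta=x_{j^*}+\theta.\tag{9}$$

Every path that avoids $i^*$ costs at least $\Delta$. After the chain, a path of the rival branch has one of the forms
$$AB,\qquad AMB,\qquad AMg',\qquad gMB,\qquad gMg'.$$
Paths of the last form cost $p$. All the others contain an edge of $F$ and cost at most $(p+\Delta)/2$. Each edge of $F$ lies on such a path that uses no other vertex of $F$.

A *barrier* is a single chain vertex or a cover of $F$. A *cross* consists of one whole layer $R_h$ with $h\ge2$ and one ordinary service from every other layer. A coalition containing both a barrier and a cross owns a grid path and meets every path of cost below $p$. Hence, for such a coalition $T$,
$$v(T)\ge p-\Delta,\qquad\text{and}\qquad v(T)=p\ \text{ if } i^*\in T.\tag{10}$$

**Lemma 8.** *For every provider $i$ and every $u\ge0$ with $u(N)\le p$, there is a cross $D$ with $i\notin D$ and $u(D)\le\sigma/2$.*

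*Proof.* Choose the whole layer uniformly among the layers $R_h$ with $h\ge2$ that avoid $i$. In each other layer, choose uniformly an ordinary service different from $i$. Any given service is used with probability at most $2/(m-2)$. So the expected value of $u(D)$ is at most $2p/(m-2)\le\sigma/2$. ∎

**Lemma 9.** *Let $x$ be admissible. If a set $X$ of at most $k$ light vertices meets every cover $C$ with $x(C)\le\theta$, then $x$ is not stable.*

*Proof.* Let $S$ consist of $X$, the chain, and the grid without $j^*$. Then $v(S)=p$ and $x(S)\le k$, so $e(S,x)\ge20\theta+1/2$.

Offer a raise of $\theta+\sigma$ to each chain vertex and of $2\sigma$ to each vertex of $X$. This uses $20\theta+(20+2k)\sigma<20\theta+1/2$. Give the remainder to $i^*$. We obtain an objection $(S,u)$ of $i^*$ against $j^*$.

Suppose that $T$ counters it. As $i^*\notin T$, we have $v(T)\le p-\Delta$, and (9) gives
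$$(x+u)(T\setminus\{j^*\})\le\theta.\tag{11}$$
In particular, $T$ contains no chain vertex and no gate.

Put $C=T\cap F$. If $C$ missed an edge of $F$, then the complement of $T$ would own a path of cost at most $(p+\Delta)/2$. Since $x_{j^*}\ge3Z>\theta$, this would give
$$v(T)\le\frac{p-\Delta}2=\frac{x_{j^*}+\theta}2<x_{j^*},$$
contrary to (1).

So $C$ is a cover, and $x(C)\le\theta$ by (11). It therefore meets $X$. Then $(x+u)(C)\ge\tau+2\sigma>\theta$, which contradicts (11). ∎

**Lemma 10.** *Let $x$ be admissible. If every set of at most $k$ light vertices is disjoint from some cover $C$ with $x(C)=\tau$, then $x$ is stable.*

*Proof.* Suppose that $(S,u)$ is a justified objection of $i$ against $j$. Then $x(S)+u(S)\le p$ and $u_j=0$. Also $x_j>0$, since otherwise $\{j\}$ is a counter-objection. Take a cross $D$ from Lemma 8, and note that $x(D)=0$.

*Step 1: $j=j^*$.* Otherwise $x_j\le Z$. Some chain vertex $z\ne i$ has $u_z\le p/19$. For $T=D\cup\{z,j\}$, relations (8) and (10) give
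$$(x+u)(T)\le\frac\sigma2+\frac p{19}+Z\le p-Z\le v(T).$$
So $T$ would be a counter-objection.

Now let $C$ be any barrier that avoids $i$. The coalition $D\cup C\cup\{j^*\}$ is not a counter-objection, so (9) and (10) give
$$(x+u)(C)>\theta-\frac\sigma2=\tau+\frac\sigma2.\tag{12}$$
In particular, $u_z>\theta-\sigma/2$ for every chain vertex $z\ne i$.

*Step 2: $i=i^*$.* Otherwise fix a chain vertex $z\ne i$. The coalition $D\cup\{z,i^*,j^*\}$ avoids $i$ and has value $p=x_{j^*}+\theta+\Delta$. It is not a counter-objection, so
$$u_z+u_{i^*}>\theta+\Delta-\frac\sigma2.$$
Add (12) for eighteen further chain vertices different from $i$. By (8),
$$u(S)>19\Big(\theta-\frac\sigma2\Big)+\Delta>20\theta+k+1>p,$$
which is impossible.

*Step 3.* Inequality (12) now applies to all twenty chain vertices, so their raises total more than $20\theta-10\sigma$. The set $X=S\cap F$ therefore satisfies
$$x(X)<p-20\theta+10\sigma<k+1.$$
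By Lemma 7(a), it consists of at most $k$ light vertices. The hypothesis gives a cover $C$ disjoint from $X$ with $x(C)=\tau$. Since $C$ is disjoint from $S$, we have $u(C)=0$. This contradicts (12). ∎

**Theorem 2.** *Detection is $\Pi_2^p$-complete, and interval detection is $\Sigma_3^p$-complete. Both statements hold when every provider owns one service and all data are polynomially bounded integers, with no restriction on the length of paths.*

*Proof.* Lemma 1 gives the upper bounds. We show that $\Phi$ is true exactly when some admissible imputation is stable.

Suppose that $\xi$ is good. In each marked pair, give bonus 0 to the vertex used by covers of type $\xi$, and bonus 1 to the other. The resulting imputation $x$ is admissible, and every tight cover $C$ of type $\xi$ has $x(C)=\tau$. By Lemmas 7(d) and 10, $x$ is stable.

Conversely, let $x$ be admissible and stable. Call a cover $C$ *affordable* if $x(C)\le\theta$. Since $\pi$ is integral, an affordable cover is tight and carries a total bonus of at most $\sigma$. By Lemma 9, every set of at most $k$ light vertices is disjoint from an affordable cover. In particular an affordable cover exists. Let $\xi$ be its type.

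The $\ell$ marked vertices outside this cover carry a total bonus of at least $\ell-\sigma$. No bonus exceeds 1, so each of them has bonus at least $1-\sigma>\sigma$. None of them can belong to an affordable cover. Thus all affordable covers have type $\xi$, and Lemma 7(d) shows that $\xi$ is good.

This proves $\Sigma_3^p$-hardness. When $\ell=0$, there is exactly one admissible imputation, which gives $\Pi_2^p$-hardness of detection. Finally, multiplying all data by $200k$ makes them polynomially bounded integers and preserves stability. ∎

## 7 Comparison with a truthful mechanism and with the core

Write $c^{-i}$ for $c^{-\{i\}}$, and suppose for the moment that these numbers are finite. The VCG mechanism [19] buys a cheapest path. It pays each provider $i$ its cost on that path plus $c^{-i}-c^N$, for a total of
$$p_{\mathrm{VCG}}=c^N+\sum_{i\in N}(c^{-i}-c^N).$$
In [7], this quantity is presented as the least budget that admits a stable imputation. In fact stable imputations exist at every budget, by the facts recalled in Section 3. What the VCG payment does give is an upper bound on the budgets that admit a core imputation.

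**Proposition 1.** *Let $p>c^N$.*

1. *If every $c^{-i}$ is finite and the core is nonempty, then $p\le p_{\mathrm{VCG}}$.*
2. *If every provider owns one service, then core membership can be decided in polynomial time.*

*Proof.* No single provider owns a path, so $v(N\setminus\{i\})\ge p-c^{-i}$. A core imputation therefore has $x_i\le c^{-i}-c^N$. Summing over $i$ proves claim 1.

For claim 2, let $P$ be a cheapest path with as few services as possible. The same inequality forces $x_i=0$ outside $P$. We claim that an imputation supported on $P$ is in the core exactly when
$$x(Q\cup\{j\})\ge p-c(Q)\qquad\text{for every }j\in P\text{ and every path }Q.$$
For necessity, consider the coalition $(N\setminus P)\cup Q\cup\{j\}$. Its complement is a proper subset of $P$ and so contains no path. Hence its value is at least $p-c(Q)$.

For sufficiency, a coalition $S$ of positive value contains some $j\in P$. If $Q$ is its cheapest path, then $v(S)\le p-c(Q)\le x(Q\cup\{j\})\le x(S)$.

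The condition takes one shortest path computation for each $j$. ∎

So with one service per provider it is easy to decide whether any coalition has a complaint, but $\Sigma_2^p$-complete to decide whether some complaint is justified.

## 8 Related work

The market model and the idea of detection through the bargaining set are due to Cohen, Cordeiro and Echabbi [7]. In the shortest path games of Fragnelli, García-Jurado and Méndez-Naya [11], a coalition's revenue does not depend on outside competition. When each player owns one arc, the least core [3] and the nucleolus [6] of those games can be computed in polynomial time. Aziz and Sørensen [3] ask what happens when players own several edges or vertices. The games of Section 5 are their dual vertex path games with two vertices per player, so Theorem 1 applies there as well. Bachrach, Key and Zadimoghaddam [4] study a different cooperative game, arising from collusion in VCG path auctions.

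Deng and Papadimitriou [10] conjectured that membership in the bargaining set is $\Pi_2^p$-complete for games given by weighted graphs. Greco, Malizia, Palopoli and Scarcello proved this [14], and later determined the complexity of the nucleolus [15]. Those lower bounds concern a given vector or a particular solution rule. Theorem 1 lets the algorithm choose any stable point, and its games have no numerical data.

The same authors proved $\Sigma_3^p$-completeness of nonemptiness of the bargaining set in games with mixed-integer constraints on transfers [13]. In Theorem 2, utility is freely transferable and the intervals describe only the observation.

Several ingredients of our proofs have precedents:

- For $\delta=0$, the inequalities of Lemma 2 are the kernel conditions of Davis and Maschler [8].
- The uniqueness argument of Lemma 4 is in the spirit of Arin and Feltkamp's treatment of veto-rich games [1].
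- The polyhedral structure used in Lemma 1 goes back to Maschler [18].
- Lemma 7 adapts standard constructions for blocker problems, for which see Grüne and Wulf [16].
- The two costly gates follow the idea used to reduce vertex cover to length-bounded cuts in [5].

## 9 Conclusion

We have classified the two tasks behind alliance detection in the choreography enactment pricing game. Finding any stable division is as hard as computing the nucleolus of an arbitrary game with polynomial-time values, even with two roles and two services per provider. Recognizing a stable division is complete for the second level of the polynomial hierarchy, and for the third level with interval observations, even with one service per provider.

Two restricted cases are not settled here. Our lower bound for construction needs two services per provider. Our completeness results for detection need long paths, and for two roles we prove only coNP-hardness.
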